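# Generative adversarial learning of smooth push-forward distributions at rates free of the ambient dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the generalization error of generative adversarial networks (GANs) depends on the dimension $D$ of the observations. The target is the image of the uniform distribution on $[0,1]^{d_0}$ under an arbitrary map in the unit Hölder ball of order $\beta_1>1$, with values in $\mathbb R^D$ equipped with an arbitrary norm. No manifold or density assumption is made.

First, for $d_0\ge3$ we construct a ReLU GAN whose Wasserstein error is at most $Cn^{-\beta_1/(2\beta_1+d_0-2)}$, where $C$ depends only on $\beta_1$ and $d_0$. This is the minimax rate for every $D\ge d_0$, however large $D$ is compared with the sample size $n$. It is attained with any input dimension and with $n$ generated samples. The two network classes have polynomial width and logarithmic depth, and they are chosen using half of the sample.

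Second, for Hölder evaluation classes of order $\beta_2>1$, we determine up to logarithms the minimax risk in the worst case over $D$, for the Euclidean and $\ell_1$ norms. It contains an additional term, equal to $n^{-2\beta_1/d_0}$ and $n^{-\beta_1/d_0}$ respectively.

Third, given $\beta_1$ and an upper bound on $d_0$, the Wasserstein rate is attained without knowing $d_0$. All results are statistical, and no efficient training algorithm is claimed.

## 1 Introduction

GANs (Goodfellow et al., 2014; Arjovsky et al., 2017) learn a target distribution $\mu$ on $\mathbb R^D$ by pushing a simple source distribution $\nu$ on $\mathbb R^d$ through a generator $g$. The generator is trained against a discriminator $f$ in the problem
$$
\min_{g\in\mathcal G}\ \sup_{f\in\mathcal F}\ \big\{\mathbb E_{x\sim\mu}f(x)-\mathbb E_{z\sim\nu}f(g(z))\big\}.
$$

Their success is usually explained by the small number of degrees of freedom of $\mu$. A common model takes $\mu$ to be the image of the uniform distribution on $[0,1]^{d_0}$ under a $\beta_1$-Hölder map, with $d_0\ll D$. For images, $D$ can exceed the sample size $n$. An error bound then supports this explanation only if both its exponent and its constant are insensitive to $D$.

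Tan, Zhou and Lin (2024, Theorem 2.1 and Corollary 2.1) analyze ReLU GANs in this model, with a Hölder evaluation class of order $\beta_2\ge1$. For fixed $D$, input dimension $d=d_0$ and $m>n$ generated samples, their bound is
$$
\mathcal O_p\Big(n^{-\frac{\beta_2}{2\beta_2+D}}\log^2n+n^{-\frac{\beta_1}{2\beta_1+d_0}}\log^2n\Big).\tag{1}
$$
It becomes weaker for other values of $d$. Like most bounds for GANs, it combines a generator approximation error, a discriminator approximation error and a statistical error.

For the generator approximation error, a small input dimension is known to be no obstacle, because ReLU networks can follow space-filling curves (Bailey and Telgarsky, 2018; Yang et al., 2022).

For the discriminator approximation error, $D$ can be replaced in the exponent by an intrinsic dimension (Huang et al., 2022; Chakraborty and Bartlett, 2024). Chae (2022) observed that the discriminators need only separate pairs of candidate distributions, as in the minimum distance method of Yatracos (1985).

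For the statistical error there are two lines of work. The first gives Wasserstein bounds with little or no dependence on $D$, at about the rate $n^{-1/d_0}$ of the empirical distribution (Schreuder et al., 2021; Block et al., 2022; Dahal et al., 2022). These bounds gain nothing from smoothness beyond $\beta_1=1$.

The second line exploits smoothness and treats $D$ as fixed. Chae (2022) proved the Wasserstein lower bound $n^{-\beta_1/(2\beta_1+d_0-2)}$, and Tang and Yang (2023) found the minimax rates on regular manifolds. The result closest to ours is Theorem 4.1 of Stéphanovitch, Aamari and Levrard (2024). For arbitrary periodic generators with $\beta_1\ge2$, and for $1\le\beta_2\le\beta_1$, it gives
$$
n^{-\frac{\beta_1+\beta_2-1}{2\beta_1+d_0-2}}+n^{-1/2}\tag{2}
$$
up to logarithms, with constants that depend on $D$. Its discriminators are indexed by pairs of generators. The metric entropy of the generators is at least proportional to $D$, so this approach loses the benefit of smoothness when $D\ge n$.

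Local methods give smooth rates for densities bounded below on a manifold of positive reach (Divol, 2022), and the dependence on $D$ can then be made mild (Azangulov et al., 2024). The model of Tan et al. has no such geometry. The image of the generator may fold, collapse and cross itself, and a neighborhood of an observation may contain many unrelated sheets.

This leaves two questions. Can the smooth Wasserstein rate be attained for arbitrary generators with no dependence on $D$? Does the same hold for (2) when $\beta_2>1$?

For $\beta_1>1$ and $d_0\ge3$, Theorem 2.1 answers the first question positively, for every norm and without a logarithmic loss. The exponent is the known one. What is new, to our knowledge, is that it holds uniformly in $D$. Theorems 2.2 and 2.3 show that the answer to the second question is negative in general, and they identify the missing term for the Euclidean and $\ell_1$ norms.

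Our strategy is to localize the GAN. Half of the sample confines the image of the true generator to a neighborhood of polynomially many subspaces of bounded dimension. This replaces the factor $D$ in the entropy by $\log n$. That logarithm is needed only where many sheets crowd together, and there the discriminators can be given a small amplitude. Balancing entropy against amplitude removes it.

The improvement over (1) has a cost. Our classes are data-dependent subsets of ReLU architectures, and the networks are wider than those of Tan et al. For the generator, Theorem 2.3 shows that the larger width is necessary.

Section 2 states the main results. Section 3 describes the estimator and the selection of $d_0$, and Section 4 concludes. The proofs are in the supplementary material that follows.

## 2 Theoretical results

A ReLU network of depth $L\ge1$ is a map $T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0$, where the $T_l$ are affine and $\sigma(x)=\max(x,0)$ acts coordinatewise. Its width is the size of its largest hidden layer. Let $\mathcal{NN}(W,L)$ denote the networks of width at most $W$ and depth at most $L$.

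Fix any norm $\|\cdot\|$ on $\mathbb R^D$. Write $\beta_i=s_i+r_i$ with $s_i$ an integer and $r_i\in(0,1]$. Let $\nu^k$ be the uniform distribution on $[0,1]^k$, and write $\mu f=\int f\,d\mu$.

**Definition 2.1.** Let $\mathcal B_k$ be the set of maps $g:[0,1]^k\to\mathbb R^D$ such that
$$
\|\partial^ag(u)\|\le1\quad(|a|\le s_1),\qquad \|\partial^ag(u)-\partial^ag(v)\|\le\|u-v\|_2^{r_1}\quad(|a|=s_1).
$$
Put $\mathcal P_k=\{g_\#\nu^k:g\in\mathcal B_k\}$. These models increase with $k$. Following Tan et al., the *minimal input dimension* of $\mu$ is the least $k$ with $\mu\in\mathcal P_k$.

**Definition 2.2.** For $\beta_2\ge1$, the evaluation class $\mathcal H^{\beta_2}$ consists of the functions $f:\mathbb R^D\to\mathbb R$ with $f(0)=0$ and
$$
\|\nabla^jf(x)\|\le1\quad(1\le j\le s_2),\qquad\|\nabla^{s_2}f(x)-\nabla^{s_2}f(y)\|\le\|x-y\|^{r_2}.
$$
Derivatives carry the operator norm of multilinear forms.

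For a function class $\mathcal T$, let $d_{\mathcal T}(\mu,\mu')=\sup_{f\in\mathcal T}(\mu f-\mu'f)$. Then $d_{\mathcal H^1}$ is the Wasserstein distance $W_1$, and $d_{\mathcal H^{\beta_2}}\le W_1$. Tan et al. bound partial derivatives one at a time. That normalization differs from ours by factors depending on $D$, which Corollary 2.1 makes explicit for $W_1$.

We observe independent $X_1,\dots,X_n\sim\mu$ with $n\ge3$, and we draw independent $Z_1,\dots,Z_m\sim\nu=\nu^d$. Put $n_1=\lfloor n/2\rfloor$. The first $n_1$ observations determine the classes $\mathcal G$ and $\mathcal F$, and the estimator is
$$
\hat g\in\arg\min_{g\in\mathcal G}\ \sup_{f\in\mathcal F}\Big\{\frac1{n-n_1}\sum_{i>n_1}f(X_i)-\frac1m\sum_{j=1}^mf(g(Z_j))\Big\}.\tag{3}
$$

Throughout, **positive constants $C,c$ depend only on $\beta_1$, $\beta_2$ and $d_0$**. They do not depend on $D$, $d$ or the norm. We write $A\preceq B$ for $A\le CB$, and $A\asymp B$ if this holds in both directions. Set
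$$
r_n(k)=\begin{cases}n^{-\beta_1/(2\beta_1+k-2)},&k\ge3,\\ n^{-1/2}\log n,&k\le2.\end{cases}
$$

**Theorem 2.1.** *Let $\beta_1>1$ and $m\ge n$. For all $D,d\ge1$ and every norm on $\mathbb R^D$, there are classes*
$$
\mathcal G\subset\mathcal{NN}\big(Cn^{\frac{d_0}{2\beta_1+d_0-2}},\,C\log n\big),\qquad\mathcal F\subset\mathcal{NN}(n^C,\,C\log n),
$$
*determined by $X_1,\dots,X_{n_1}$, such that for every $\mu\in\mathcal P_{d_0}$ the estimator (3) satisfies*
$$
W_1(\hat g_\#\nu,\mu)\le C\,r_n(d_0)
$$
*with probability at least $1-3/n$, and also in expectation.*

The same bound holds for every $d_{\mathcal H^{\beta_2}}$. Compared with (1), the term involving $D$ has disappeared, the remaining exponent is larger, and the input dimension plays no role. Smoother evaluation classes allow a further gain.

**Theorem 2.2.** *Let $\beta_1,\beta_2>1$ and $m\ge n^{(d_0+1)/2}$. Let $\kappa=1$ for an arbitrary norm, or $\kappa=2$ for the Euclidean norm. For all $D,d\ge1$ there are classes $\mathcal G,\mathcal F$ of ReLU networks, determined by $X_1,\dots,X_{n_1}$, such that*
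$$
\sup_{\mu\in\mathcal P_{d_0}}\mathbb E\,d_{\mathcal H^{\beta_2}}(\hat g_\#\nu,\mu)\preceq R_n(\kappa)\log^Cn,
$$
*where*
$$
R_n(\kappa)=n^{-\frac12}+n^{-\frac{\beta_1+\beta_2-1}{2\beta_1+d_0-2}}+n^{-\frac{\kappa\beta_1}{d_0}}.
$$
*For $\kappa=1$, both classes lie in $\mathcal{NN}(n^C,C\log n)$. For $\kappa=2$, the size of the discriminators may depend on $D$.*

To state the lower bounds, let
$$
\mathcal R_n=\inf_{\hat\mu}\sup_{\mu\in\mathcal P_{d_0}}\mathbb E\,d_{\mathcal H^{\beta_2}}(\hat\mu,\mu)
$$
be the minimax risk over all estimators.

**Theorem 2.3.** *Let $\beta_1>1$ and $\beta_2\ge1$.*

*(a) For every $D\ge d_0$ and every norm, $\mathcal R_n$ is at least $c$ times the quantity (2).*

*(b) If $D\ge Cn$, then $\mathcal R_n\ge cn^{-2\beta_1/d_0}$ for the Euclidean norm, and $\mathcal R_n\ge cn^{-\beta_1/d_0}$ for the $\ell_1$ norm.*

*(c) For the Euclidean norm and $D\ge CW$, there is $\mu\in\mathcal P_{d_0}$ such that $W_1(g_\#\nu,\mu)\ge cW^{-\beta_1/d_0}$ for every network $g$ of width at most $W$, whatever its depth and input dimension.*

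Part (a) is the classical bound, restated for general norms. By (c), when $d_0\ge3$ the generator width in Theorem 2.1 has the smallest order that can give the rate uniformly in $D$.

**Corollary 2.1.** *Let $\beta_1>1$.*

*(a) For $\beta_2=1$, $D\ge d_0\ge3$ and every norm, $\mathcal R_n\asymp n^{-\beta_1/(2\beta_1+d_0-2)}$. If instead the generator maps into $[0,1]^D$ and each coordinate lies in the scalar unit Hölder ball, the minimax Euclidean $W_1$ risk is of order $\sqrt D\,n^{-\beta_1/(2\beta_1+d_0-2)}$.*

*(b) For $\beta_2>1$ and the Euclidean norm, $\sup_D\mathcal R_n$ equals $n^{-e}$ up to logarithmic factors, where*
$$
e=\min\Big\{\frac12,\ \frac{\beta_1+\beta_2-1}{2\beta_1+d_0-2},\ \frac{2\beta_1}{d_0}\Big\}.
$$
*For the $\ell_1$ norm, the same holds with $\beta_1/d_0$ as the last entry.*

In the Euclidean case, the exponent in (2) therefore fails to be uniform in $D$ exactly when $d_0>4\beta_1$ and $\beta_2>\beta_1+1+4\beta_1(\beta_1-1)/d_0$.

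## 3 Localized GANs

From now on we abbreviate $k=d_0$, $\beta=\beta_1$, $\gamma=\beta_2$, $I=[0,1]^k$ and $\lambda=\nu^k$. We write $X_i=g_0(U_i)$, with $g_0\in\mathcal B_k$ and independent uniform $U_i$. The empirical distribution of $N$ independent uniform points is denoted by $\lambda_N$. Put
$$
h=n^{-1/(2\beta+k-2)},\qquad\delta=C_0(\log n/n)^{1/k}.
$$
Then $n^{-1/2}h^{1-k/2}=h^\beta\preceq r_n(k)$. By a union bound over a grid, we can choose $C_0$ so that $U_1,\dots,U_{n_1}$ are $\delta$-dense in $I$ with probability at least $1-1/n$.

Since $\beta>1$, both $\delta/h$ and $h^\beta/h$ tend to zero polynomially fast. We assume that $n$ exceeds a large constant. For smaller $n$, the upper bounds hold with $\mathcal G=\mathcal F=\{0\}$.

Fix a finite $\delta^\beta$-net of $\mathcal B_k$ in the uniform norm. Its size will play no role. The *pilot* $g_*$ is the first element of this net whose image passes within $\delta^\beta$ of each of $X_1,\dots,X_{n_1}$. Such an element exists when $\mu\in\mathcal P_k$; if none exists, take the first element of the net. Define
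$$
\mathcal M=\Big\{g\in\mathcal B_k:\ \{u:\operatorname{dist}(g(u),g_*(I))\le\delta^\beta\}\text{ is $\delta$-dense in }I\Big\},\qquad S=\bigcup_{g\in\mathcal M}g(I).
$$
Then $g_*\in\mathcal M$, and
$$
\mathbb P(g_0\in\mathcal M)\ge1-1/n.\tag{4}
$$
The distribution $\mu_*=g_{*\#}\lambda$ need not be close to $\mu$. All later choices depend on the data only through $g_*$, which takes finitely many values, so they are measurable.

The main step is a class of test functions that detects $W_1$ on $\mathcal M$ and has small sampling fluctuations.

**Proposition 3.1.** *For each value of the pilot there is a class $\mathcal T_1$ of functions, $C$-Lipschitz and bounded by $C$ on $S$, such that*
$$
W_1(g_\#\lambda,g'_\#\lambda)\le d_{\mathcal T_1}(g_\#\lambda,g'_\#\lambda)+Ch^\beta\qquad(g,g'\in\mathcal M),\tag{5}
$$
$$
\mathbb E\sup_{f\in\mathcal T_1,\ g\in\mathcal M}|(\lambda_N-\lambda)(f\circ g)|\preceq r_n(k)\qquad(N\ge n/2).\tag{6}
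$$

The next proposition converts test functions into networks and decomposes the error of (3).

**Proposition 3.2.** *Fix the pilot, a class $\mathcal T$ of $C$-Lipschitz functions on $S$, a number $\epsilon\in[1/n,1]$ and a finite $\epsilon$-net $Y\subset S$ of $S$. There are a finite class $\mathcal G\subset\mathcal{NN}(C\epsilon^{-k/\beta},C\log n)$ and a class $\mathcal F\subset\mathcal{NN}(C|Y|^2,C\log(2|Y|))$ with the following property. The estimator (3) satisfies $W_1(\hat g_\#\nu,\bar g_\#\lambda)\preceq\epsilon$ for some $\bar g\in\mathcal M$. If $g_0\in\mathcal M$, then also*
$$
d_{\mathcal T}(\mu,\bar g_\#\lambda)\le C\epsilon+2\xi_1+2\xi_2,
$$
*where*
$$
\xi_1=\sup_{f\in\mathcal T}|(\lambda_{n-n_1}-\lambda)(f\circ g_0)|,\qquad\xi_2=\sup_{f\in\mathcal T,\ g\in\mathcal M}|(\lambda_m-\lambda)(f\circ g)|
$$
*are formed from uniform samples independent of the pilot.*

Finally, $d_0$ need not be known. Suppose that $d_0\le\bar d$. For $j\le\bar d$, let $\hat\mu_j$ be the distribution learned by the construction of Theorem 2.1 with $j$ in place of $d_0$. Let $C_*$ be the largest of the corresponding error constants. In the manner of Lepski (1990), set
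$$
\hat d=\min\big\{j\le\bar d:\ W_1(\hat\mu_j,\hat\mu_i)\le C_*\big(r_n(j)+r_n(i)\big)\text{ for all }j<i\le\bar d\big\}.
$$

**Theorem 3.1.** *Let $\beta_1>1$ and $m\ge n$, and let $\mu$ have minimal input dimension $d_0\le\bar d$. Then $\mathbb EW_1(\hat\mu_{\hat d},\mu)\le C'r_n(d_0)$, where $C'$ depends only on $\beta_1$ and $\bar d$. Moreover, for fixed $D$, norm and $\mu$, we have $\mathbb P(\hat d=d_0)\to1$.*

## 4 Conclusion

For Hölder generators of order $\beta_1>1$ and $d_0\ge3$, the ambient dimension has no effect on the order of the minimax Wasserstein risk, and a localized ReLU GAN attains that risk. For smoother evaluation classes, a large ambient dimension can slow the rate, by an amount that depends on the norm.

Several questions remain. We do not know the exact logarithmic factors for $\beta_2>1$, or the joint rate in $(n,D)$ when $\beta_2>1$ and $D$ is of smaller order than $n$. The pilot and the test classes are defined by exhaustive search, so a practical version would require new ideas. The localization also uses the absence of observation noise.

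## Supplementary material

We use three standard facts, with all covering numbers taken in the uniform norm.

- For $M$ functions bounded by $b$, we have $\mathbb E\max|(\lambda_N-\lambda)\phi|\preceq b\sqrt{\log(2M)/N}$.
- For a class bounded by $C$ with covering numbers $\mathcal N(\eta)$, and for $0<\eta_0\le C$, Dudley's bound is
$$
\mathbb E\sup|(\lambda_N-\lambda)\phi|\preceq\eta_0+N^{-1/2}\int_{\eta_0}^C\sqrt{\log 2\mathcal N(\eta)}\,d\eta.
$$
- The $C$-Lipschitz functions on $I$ that are bounded by $C$ satisfy $\log\mathcal N(\eta)\preceq\eta^{-k}$ (Kolmogorov and Tikhomirov, 1959).

Balls $B(x,r)$ are closed. Let $q$ be the dimension of the space of real polynomials of degree at most $s_1$ in $k$ variables. Every $g\in\mathcal B_k$ is $C$-Lipschitz. On a subset of $I$ of diameter at most $t$, it is within $Ct^\beta$ of its Taylor polynomial at any point of that subset.

### A Proof of Proposition 3.1

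#### A.1 The geometry of $S$

**Lemma A.1.**

*(a) Every nonempty compact $E\subset I$ of diameter at most $t$ contains a set $E'$ of at most $q$ nodes such that, for all $g,g'\in\mathcal B_k$,*
$$
\sup_E\|g-g'\|\le q\max_{E'}\|g-g'\|+C_1t^\beta.
$$

*(b) Let $E$ be $\delta$-dense in $I$, and let $u\in I$. There are $u_1,\dots,u_q\in E$ within $C\delta$ of $u$, and numbers $|c_a|\le C$, such that $\|g(u)-\sum_ac_ag(u_a)\|\preceq\delta^\beta$ for all $g\in\mathcal B_k$.*

*Proof.* (a) Take a basis of the restrictions to $E$ of the polynomials of degree at most $s_1$. Choose nodes that maximize the absolute value of its evaluation determinant. By Cramer's rule, the Lagrange functions of these nodes are bounded by one on $E$. Interpolation at the nodes reproduces vector-valued polynomials on $E$, so it reproduces $g$ and $g'$ up to $Ct^\beta$. Subtracting the two interpolants gives the claim.

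(b) Fix $q$ unisolvent points in the open unit cube. There is $\eta>0$ such that, after each point is moved by at most $\eta$, they stay in the cube and remain unisolvent, with Lagrange polynomials bounded by $C$ on the cube. Rescale to a cube in $I$ of side $\delta/\eta$ containing $u$. Move the points into $E$ and interpolate. ∎

The next lemma uses the fact that a smooth surface is close to the span of a few nearby observations. On regular manifolds this idea appears in Azangulov et al. (2024). Here we cannot tell which observations belong to the same sheet, so we count all possibilities.

**Lemma A.2.** *Let $\delta\le t\le1$, $x\in\mathbb R^D$ and $r>0$. The set $S\cap B(x,r)$ lies within $Ct^\beta$ of a union of at most*
$$
\big\{(2/t)^k\,\mu_*(B(x,r+Ct))\big\}^q
$$
*linear subspaces of dimension at most $q^2$.*

*Proof.* Divide $I$ into equal cubes with side in $[t/2,t]$. For each cube $Q$, the set $g_*(Q)$ is within $Ct^\beta$ of the span $V_Q$ of the $q$ Taylor coefficients of $g_*$ at the center of $Q$.

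Let $y\in S\cap B(x,r)$. Lemma A.1(b) and the definition of $\mathcal M$ give $v_1,\dots,v_q\in I$ and bounded $c_a$ with
$$
\Big\|y-\sum_ac_ag_*(v_a)\Big\|\preceq\delta^\beta,\qquad\|y-g_*(v_a)\|\preceq\delta.
$$
If $v_a\in Q_a$, then $y$ is within $Ct^\beta$ of $V_{Q_1}+\dots+V_{Q_q}$. Also $g_*(Q_a)\subset B(x,r+Ct)$. Each cube has volume at least $(t/2)^k$, so at most $(2/t)^k\mu_*(B(x,r+Ct))$ cubes satisfy this inclusion. ∎

A unit ball in a normed space of dimension $p$ has an $\eta$-net of size at most $(3/\eta)^p$ for $\eta\le1$. Taking $t=\delta$, $x=0$ and $r=1$ in Lemma A.2, we obtain
$$
S\text{ contains a $C\delta^\beta$-net with at most $n^C$ points.}\tag{7}
$$
Now cover $I$ by $O(t^{-k})$ cubes of diameter at most $t$. Record the nearest point of this net to the value of $g$ at each node from Lemma A.1(a). For $\delta\le t\le1$, this shows that
$$
\mathcal M\text{ splits into at most }\exp(Ct^{-k}\log n)\text{ groups of uniform diameter at most }C_2t^\beta.\tag{8}
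$$
We take $C_2\ge4q+C_1$.

#### A.2 Centers and shells

Every point of $S$ is within $C\delta$ of $g_*(I)$, and $\delta\le h$. We can therefore choose $\tau_0=C_3h$ so large that
$$
\mu_*(B(x,\tau_0/2))\ge h^k\qquad(x\in S),
$$
and so that each $g\in\mathcal B_k$ maps cubes of side $h$ to sets of diameter at most $\tau_0$. Put $\tau_l=2^{-l}\tau_0$ and $J=\lceil\log_2\log n\rceil$.

Call a ball *heavy* if its radius is one of $\tau_0,\dots,\tau_{J+3}$ and its $\mu_*$-mass is at least $h^k$. Repeatedly select a heavy ball of smallest radius among those disjoint from the balls already selected. This is the density net construction of Chan, Dinitz and Gupta (2006). It stops after at most $h^{-k}$ steps. Let $\mathcal C$ be the set of selected centers and put $\rho(x)=\operatorname{dist}(x,\mathcal C)$.

Every heavy ball meets a selected ball, and the first selected ball that it meets has no larger radius. Hence
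$$
\mu_*(B(x,\tau_l))\ge h^k\ \Longrightarrow\ \rho(x)\le2\tau_l\qquad(0\le l\le J+3).\tag{9}
$$
In particular, $\rho\le\tau_0$ on $S$. Each center is within $\tau_0$ of $g_*(I)$.

Define the following classes of 1-Lipschitz functions on $\mathbb R^D$.

- $\mathcal A_*$ consists of the functions $f_*(x)=\min_{y\in\mathcal C}\{f(y)+\|x-y\|\}$ with $f\in\mathcal H^1$.
- For $0\le l<J$, $\mathcal A_l$ consists of those that vanish outside the shell $\{\tau_l/2\le\rho\le2\tau_l\}$.
- $\mathcal A_J$ consists of those bounded by $2\tau_J$.

For $l<J$, the members of $\mathcal A_l$ vanish on $\mathcal C$, so they are bounded by $2\tau_l$.

For $l<J$, let $\chi_l$ be the piecewise linear hat function with support $[\tau_l/2,2\tau_l]$ and value one at $\tau_l$. Let $\chi_J$ equal one on $[0,\tau_J]$, decrease linearly to zero at $2\tau_J$, and vanish afterwards. These functions sum to one on $[0,\tau_0]$. Thus every $f\in\mathcal H^1$ satisfies
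$$
f=f_*+\sum_{l=0}^J\chi_l(\rho)(f-f_*)\qquad\text{on }S.
$$
The function $f-f_*$ is 2-Lipschitz and vanishes on $\mathcal C$. It is therefore bounded by $4\tau_l$ wherever $\chi_l(\rho)\ne0$. Since $\chi_l(\rho)$ is $(2/\tau_l)$-Lipschitz, the $l$th summand belongs to $10\mathcal A_l$. For distributions generated by members of $\mathcal M$, it follows that
$$
W_1\le d_{\mathcal A_*}+10\sum_{l=0}^Jd_{\mathcal A_l}.\tag{10}
$$

#### A.3 Entropy on a shell

For $l<J$, put $h_l=2^{-l/k}h$ and $\epsilon_l=h_l^\beta$. Put $\epsilon_J=h^\beta$. Then $\sum_l\epsilon_l\preceq h^\beta$.

**Lemma A.3.** *For $0\le l\le J$, the set $\mathcal M$ splits into at most $\exp\{C(l+1)2^lh^{-k}\}$ groups such that*
$$
\|f\circ g-f\circ g'\|_\infty\preceq\epsilon_l
$$
*whenever $f\in\mathcal A_l$ and $g,g'$ lie in the same group.*

*Proof.* For $l=J$, use (8) with $t=h$ and $2^J\ge\log n$. Now let $l<J$.

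*Step 1: locating the shell in the latent cube.* Choose $t_0\in[h\log n,2h\log n)$ such that $t_0/h_l$ is a power of two. By (8), $\mathcal M$ splits into at most $\exp(Ch^{-k})$ groups of diameter at most $C_2t_0^\beta$. Since $\beta>1$ and $\tau_l\ge ch/\log n$, this diameter is at most $\tau_l/16$.

Fix one group and one of its members $g_1$. Consider the compact set
$$
E=\{u\in I:\rho(g_1(u))\ge\tau_l/3\}.
$$
If $u\notin E$, every $g$ in the group has $\rho(g(u))<\tau_l/2$, so $f(g(u))=0$ for all $f\in\mathcal A_l$. It therefore suffices to control the members of the group on $E$.

*Step 2: few subspaces are needed on $E$.* Let $u\in E$. Since $\tau_l/3>2\tau_{l+3}$, (9) gives $\mu_*(B(g_1(u),\tau_l/8))<h^k$. Apply Lemma A.2 with $x=g_1(u)$, $r=\tau_l/16$ and $t=c\tau_l$. We take $c$ so small that $r+Ct\le\tau_l/8$ and $Ct^\beta\le h_l^\beta$. The condition $t\ge\delta$ holds because $n$ is large. Thus all values $g(u)$, with $g$ in the group, lie within $h_l^\beta$ of a union of at most $C2^{lkq}$ subspaces of dimension at most $q^2$.

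*Step 3: successive refinement.* For $t=t_0,t_0/2,\dots,h_l$, we divide the group into subgroups of diameter at most $C_2t^\beta$ on $E$. At $t=t_0$ no division is needed.

Suppose that a subgroup has diameter at most $C_2(2t)^\beta$ on $E$, where $t\ge h_l$. Cover $E$ by at most $Ct^{-k}$ compact subsets of diameter at most $t$, and take their nodes from Lemma A.1(a).

Fix a node $u$ and one of its subspaces $V$ from Step 2. Consider the values $g(u)$ from the subgroup that are within $t^\beta$ of $V$. Their nearest points in $V$ form a set of diameter at most $Ct^\beta$. Since $\dim V\le q^2$, this set splits into at most $C$ pieces of diameter at most $2t^\beta$. Hence all the values at $u$ split into at most $C2^{lkq}$ pieces of diameter at most $4t^\beta$.

Divide the subgroup according to the piece containing its value at each node. By Lemma A.1(a), the new subgroups have diameter at most $(4q+C_1)t^\beta\le C_2t^\beta$ on $E$. Their number is at most $\exp\{C(l+1)t^{-k}\}$.

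The sum of $t^{-k}$ over the dyadic scales is at most $2h_l^{-k}=2^{l+1}h^{-k}$. Multiplying the counts over the scales, and by the count in Step 1, proves the lemma. ∎

#### A.4 The test class

For each $l$, choose one representative from every group in Lemma A.3. For every ordered pair of representatives $g,g'$, choose $f\in\mathcal A_l$ that attains $d_{\mathcal A_l}(g_\#\lambda,g'_\#\lambda)$ to within $\epsilon_l$. Let $\mathcal A_l'$ be the finite set of chosen functions. Define the class of sums
$$
\mathcal T_1=\mathcal A_*+10\sum_{l=0}^J\mathcal A_l'.
$$
Each point lies in at most three shells, so the members of $\mathcal T_1$ are $C$-Lipschitz. They are also bounded by $C$ on $S$.

By Lemma A.3, $d_{\mathcal A_l}\le d_{\mathcal A_l'}+C\epsilon_l$ for distributions generated by members of $\mathcal M$. The supremum over a class of sums is the sum of the suprema, so (10) gives (5).

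For (6), first consider the shells. Replacing $g$ by its representative and using the bound for finite classes gives
$$
\mathbb E\sup_{f\in\mathcal A_l',\,g\in\mathcal M}|(\lambda_N-\lambda)(f\circ g)|\preceq\epsilon_l+\tau_l\sqrt{\frac{(l+1)2^lh^{-k}}n}\preceq\epsilon_l+\sqrt{l+1}\,2^{-l/2}h^\beta.
$$
The sum over $l$ is $O(h^\beta)$.

It remains to treat $\mathcal A_*\circ\mathcal M$. Its members are bounded and Lipschitz, so its entropy is $O(\eta^{-k})$ at every scale $\eta$. For $h^\beta\le\eta\le h$ there is a better bound.

The function $f_*$ depends only on the vector $(f(y))_{y\in\mathcal C}$, and this dependence is 1-Lipschitz in the uniform norms. Specifying $f\circ g_*$ to within $h$ takes at most $\exp(Ch^{-k})$ choices and fixes each entry of the vector to within $Ch$. A further $(Ch/\eta)^{|\mathcal C|}$ choices fix $f_*$ to within $\eta$. Combining this with (8), we obtain
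$$
\log\mathcal N(\eta)\preceq h^{-k}\log(eh/\eta)+\eta^{-k/\beta}\log n\qquad(h^\beta\le\eta\le h).
$$
The part of Dudley's integral between $h^\beta$ and $h$ is therefore at most a constant times
$$
h^{1-k/2}+\big(h^{1-k/(2\beta)}+h^{\beta-k/2}\big)\log^{3/2}n\preceq h^{1-k/2},
$$
where we used $\beta>1$. The part above $h$ is $O(h^{1-k/2})$ for $k\ge3$, and $O(\log n)$ for $k\le2$. Dudley's bound with $\eta_0=h^\beta$ now gives (6). ∎

### B Proofs of Proposition 3.2 and Theorem 2.1

*Proof of Proposition 3.2.* We construct the input map, the generators and the discriminators in turn.

*Input map.* We use the construction of Bailey and Telgarsky (2018). Let $\zeta$ be the $p$-fold iterate of the tent map on $[0,1]$, where $p=\lceil\log_2n\rceil$. Put
$$
\Gamma(z)=\big(z_1,\zeta(z_1),\dots,\zeta^{\circ(k-1)}(z_1)\big).
$$
This is a network of bounded width and depth $O(\log n)$. The map $\zeta$ sends each dyadic interval of length $2^{-p}$ affinely onto $[0,1]$. Hence $\Gamma(Z_j)$ falls with equal probability in each dyadic cube of side $2^{-p}$. Draw $U_j'$ uniformly from the cube in which it falls. The $U_j'$ are independent and uniform on $I$, and $\|U_j'-\Gamma(Z_j)\|_\infty\le\epsilon$.

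*Generators.* Let $\varphi_v$ be the tensor-product hat functions of a regular grid in $I$ with spacing $1/\lceil\epsilon^{-1/\beta}\rceil$. Every $g\in\mathcal B_k$ is within $C\epsilon$ of
$$
\sum_v\sum_{|a|\le s_1}\varphi_v(u)(u-v)^a\,\frac{\partial^ag(v)}{a!}.
$$
There are $O(\epsilon^{-k/\beta})$ scalar functions $\varphi_v(u)(u-v)^a$. Each is a product of boundedly many bounded piecewise linear factors.

The construction of Yarotsky (2017, Proposition 3) approximates multiplication on a bounded set to accuracy $\eta$ with bounded width and depth $O(\log(2/\eta))$. Use it to approximate each scalar function to within $\epsilon^{1+k/\beta}$, and place the vectors $\partial^ag(v)/a!$ in the output layer. This gives $\phi_g\in\mathcal{NN}(C\epsilon^{-k/\beta},C\log n)$ with $\sup_I\|\phi_g-g\|\preceq\epsilon$.

Let $\mathcal M_\epsilon\subset\mathcal M$ be a finite $\epsilon$-net, and set $\mathcal G=\{\phi_g\circ\Gamma:g\in\mathcal M_\epsilon\}$. By construction,
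$$
\|\phi_g(\Gamma(Z_j))-g(U_j')\|\preceq\epsilon.\tag{11}
$$

*Discriminators.* For $y,y'\in Y$, choose a linear functional $\ell_{yy'}$ of norm at most one with $\ell_{yy'}(y'-y)=\|y'-y\|$. With $C$ the Lipschitz bound for $\mathcal T$, define
$$
\tilde f(x)=\min_{y\in Y}\max_{y'\in Y}\{f(y)+C\ell_{yy'}(x-y)\}\qquad(f\in\mathcal T).
$$
This function is $C$-Lipschitz on $\mathbb R^D$ and agrees with $f$ on $Y$. Hence $|\tilde f-f|\preceq\epsilon$ on $S$. Binary trees of maxima and minima compute it with the stated width and depth. Set $\mathcal F=\{\tilde f:f\in\mathcal T\}$.

*Error.* Write $\hat g=\phi_{\bar g}\circ\Gamma$. The Wasserstein bound follows from the coupling (11). Suppose that $g_0\in\mathcal M$. For every $g\in\mathcal M_\epsilon$, the supremum in (3) at $\phi_g\circ\Gamma$ differs from $d_{\mathcal T}(\mu,g_\#\lambda)$ by at most $C\epsilon+\xi_1+\xi_2$. Some $g\in\mathcal M_\epsilon$ is within $\epsilon$ of $g_0$, and it satisfies $d_{\mathcal T}(\mu,g_\#\lambda)\le C\epsilon$. Comparing $\bar g$ with this element proves the claim. ∎

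*Proof of Theorem 2.1.* Apply Proposition 3.2 with $\mathcal T=\mathcal T_1$ and $\epsilon=h^\beta$. By (7), we may take $|Y|\le n^C$, which gives the stated architectures. If $g_0\in\mathcal M$, then (5) yields
$$
W_1(\hat g_\#\nu,\mu)\preceq h^\beta+\xi_1+\xi_2.
$$
Conditionally on such a pilot, (6) bounds the means of $\xi_1$ and $\xi_2$ by $Cr_n(k)$. By the bounded differences inequality, each exceeds its mean by more than $C\sqrt{\log n/n}\preceq r_n(k)$ with probability at most $1/n$. Together with (4), this gives the probability bound. The loss is always at most $C$, so the bound in expectation follows. ∎

### C Proof of Theorem 2.2

We split each $f\in\mathcal H^\gamma$ into a blend of Taylor polynomials and a remainder with a small Lipschitz constant. A related splitting into coarse and fine parts is used in fixed dimension by Tang and Yang (2023). Let $p_x$ be the Taylor polynomial of $f$ at $x$ of degree $s_2$. Then
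$$
\|\nabla^j(f-p_x)(y)\|\le\|y-x\|^{\gamma-j}\qquad(0\le j\le s_2).\tag{12}
$$

#### C.1 A partition of unity with small overlap

We cluster $\mathcal C$ by ball growing (Awerbuch and Peleg, 1990; Linial and Saks, 1993). Note that $|\mathcal C|\le n$.

At the start of a round, all unclustered points are active. Pick an active point $y$. Take the least integer $i\ge0$ such that $B(y,5(i+1)\tau_0)$ contains at most twice as many active points as $B(y,5i\tau_0)$. Then $i\le\log_2n$. Make the active points of the smaller ball a cluster, and deactivate all points of the larger ball. Continue until no point is active.

Each round clusters at least half of the remaining points, so there are $O(\log n)$ rounds. The clusters $\mathcal C_i$ have diameter $O(h\log n)$. Two clusters from the same round are more than $5\tau_0$ apart.

On $S$, define
$$
a_i(x)=\big(2\tau_0-\operatorname{dist}(x,\mathcal C_i)\big)_+,\qquad w_i=a_i\Big/\sum_ja_j.
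$$
The denominator is at least $\tau_0$. A set of diameter at most $\tau_0$ meets $\{w_i>0\}$ for at most one $i$ from each round. Consequently,
$$
\sum_i|w_i(x)-w_i(y)|\preceq h^{-1}\|x-y\|\log n\qquad(x,y\in S).
$$

Choose $y_i\in\mathcal C_i$ and put $f^\circ=\sum_iw_ip_{y_i}$. By (12), the difference $f-f^\circ=\sum_iw_i(f-p_{y_i})$ is $O((h\log n)^\gamma)$ on $S$. Moreover,
$$
f-f^\circ\text{ is $\Lambda$-Lipschitz on }S,\qquad\Lambda=Ch^{\gamma-1}\log^{\gamma+1}n.\tag{13}
$$
For $\|x-y\|\le h$, this follows from the bound on the weights and from (12) with $j=0,1$. For $\|x-y\|>h$, it follows from the uniform bound on $f-f^\circ$.

#### C.2 Sampling error of the polynomial part

**Lemma C.1.** *Let $Q\subset I$ be a dyadic cube with side $t\ge n^{-1/k}$ and center $u_Q$. Let $w:I\to[0,1]$ be a fixed measurable function vanishing outside $Q$. Let $p$ range over the polynomials on $\mathbb R^D$ of degree at most $s_2$ with $\|\nabla^jp(g_0(u_Q))\|\le t^{\gamma-j}$ for $0\le j\le s_2$. Then, for $N\ge n/2$,*
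$$
\mathbb E\sup_p|(\lambda_N-\lambda)(w\cdot p\circ g_0)|\preceq t^k\Big\{t^{\gamma-k/2}n^{-1/2}+\big(n^{-1/2}+n^{-\kappa\beta/k}\big)\log n\Big\}.
$$

*Proof.* For a dyadic subcube $R\subset Q$ of side $\ell$, let $P_R$ be the Taylor polynomial of $g_0$ at its center. Consider functions on $R$ of the form
$$
a(u)+\langle b(u),g_0(u)-P_R(u)\rangle,\qquad\sup_R|a|\le\theta,\quad\sup_R\|b\|\le\theta\ell^{-\beta}.\tag{14}
$$
Here $a$ and $b$ are scalar and vector polynomials of bounded degree. The second term is absent when $\kappa=1$.

Expand $a$ and $b$ in the monomials rescaled to $R$. There are boundedly many coefficients, of size $O(\theta)$ and $O(\theta\ell^{-\beta})$ respectively. For a fixed function $\Phi$ with real or Euclidean values,
$$
\mathbb E\|(\lambda_N-\lambda)\Phi\|\le\big(\lambda\|\Phi\|^2/N\big)^{1/2}.
$$
Apply this to each monomial times $w1_R$, and to each monomial times $w1_R(g_0-P_R)$. It follows that the expected supremum of $|(\lambda_N-\lambda)(w1_RF)|$, over all $F$ of the form (14), is $O(\theta\sqrt{\ell^k/n})$.

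Now define on $R$
$$
F_R=\begin{cases}p(P_R),&\kappa=1,\\ p(P_R)+\langle\nabla p(P_R),g_0-P_R\rangle,&\kappa=2.\end{cases}
$$
All derivatives of $p$ are $O(1)$ on $B(0,C)$. Hence $|p\circ g_0-F_R|\preceq\ell^{\kappa\beta}$ on $R$.

On $Q$ we have $|p(P_Q)|\preceq t^\gamma$ and $\|\nabla p(P_Q)\|\preceq t^{\gamma-1}\le t^{\gamma-\beta}$. Thus $F_Q$ has the form (14) with $\theta\preceq t^\gamma$.

Let $R^+$ be the parent of $R$. Then $F_R-F_{R^+}$ has the form (14) with $\theta\preceq\ell^{\kappa\beta}$. For $\kappa=1$, this follows from $\|P_R-P_{R^+}\|\preceq\ell^\beta$ on $R$. For $\kappa=2$, use the same bound with
$$
a=p(P_R)-p(P_{R^+})-\langle\nabla p(P_{R^+}),P_R-P_{R^+}\rangle,\qquad b=\nabla p(P_R)-\nabla p(P_{R^+}).
$$

Telescope from $Q$ down to cubes of side comparable to $n^{-1/k}$. The first term contributes $O(t^{\gamma+k/2}n^{-1/2})$. Each of the $O(\log n)$ further levels contributes at most a constant times
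$$
(t/\ell)^k\,\ell^{\kappa\beta}\sqrt{\ell^k/n}\preceq t^k\big(n^{-1/2}+n^{-\kappa\beta/k}\big).
$$
The final remainder contributes $O(t^kn^{-\kappa\beta/k})$. ∎

Suppose that $g_0\in\mathcal M$, and write $p_Q=p_{g_0(u_Q)}$. Let $\mathcal D_j$ be the partition of $I$ into dyadic cubes of side $2^{-j}$, and choose $j_0$ with $2^{-j_0}\in(h/2,h]$. Then
$$
f^\circ(g_0)=p_I(g_0)+\sum_{j=1}^{j_0}\sum_{Q\in\mathcal D_j}1_Q\,(p_Q-p_{Q^+})(g_0)+\sum_{Q\in\mathcal D_{j_0}}\sum_i1_Q\,w_i(g_0)\,(p_{y_i}-p_Q)(g_0).
$$
For each $Q\in\mathcal D_{j_0}$, only $O(\log n)$ indices $i$ contribute to the last sum, and they do not depend on $f$. By (12), every contributing polynomial satisfies the hypothesis of Lemma C.1 after division by $C\log^\gamma n$. Summing the resulting bounds, and using $h^{\gamma-k/2}n^{-1/2}=h^{\beta+\gamma-1}$, gives
$$
\mathbb E\sup_{f\in\mathcal H^\gamma}|(\lambda_N-\lambda)(f^\circ\circ g_0)|\preceq R_n(\kappa)\log^Cn.\tag{15}
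$$

#### C.3 Completion of the proof

Set $\mathcal T=\{f^\circ:f\in\mathcal H^\gamma\}+\Lambda\mathcal T_1$. Since $\gamma>1$, we have $\Lambda\preceq1$. The members of $\mathcal T$ are therefore $C$-Lipschitz and bounded by $C$ on $S$. By (13) and (5),
$$
d_{\mathcal H^\gamma}\le d_{\mathcal T}+C\Lambda h^\beta
$$
for distributions generated by members of $\mathcal M$.

Apply Proposition 3.2 with $\epsilon=n^{-1/2}+C\delta^{\kappa\beta}$. When $\kappa=1$, (7) allows $|Y|\le n^C$. Condition on a pilot with $g_0\in\mathcal M$. By (15) and (6),
$$
\mathbb E\xi_1\preceq R_n(\kappa)\log^Cn+\Lambda r_n(k)\preceq R_n(\kappa)\log^Cn.
$$
Dudley's bound for bounded Lipschitz functions on $I$ gives $\mathbb E\xi_2\preceq m^{-1/(k+1)}\le n^{-1/2}$. The terms $\epsilon$ and $\Lambda h^\beta$ are also $O(R_n(\kappa)\log^Cn)$. Finally, the event $g_0\notin\mathcal M$ contributes $O(1/n)$ to the risk. ∎

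### D Proofs of Theorem 2.3 and Corollary 2.1

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Let distributions $\mu_\omega$ be indexed by $\omega\in\{-1,1\}^M$, and let $H$ denote Hamming distance. Suppose that the metric used as the loss separates $\mu_\omega$ and $\mu_{\omega'}$ by at least $\Delta H(\omega,\omega')/M$. Suppose also that their $n$-fold products have total variation distance at most $1/2$ whenever $H(\omega,\omega')=1$. Then the minimax risk is at least $c\Delta$.

Fix a nonzero smooth function $\psi\ge0$ with compact support in $(0,1)^k$. For an integer $K\ge1$, let $v$ range over $\{0,\dots,K-1\}^k$, and put $M=K^k$.

*Proof of Theorem 2.3(a).* For $0<a\le cK^{1-\beta}$ with $c$ small, the map
$$
\Phi_\omega(x)=x+\frac aK\sum_v\omega_v\psi(Kx-v)e_1
$$
is a diffeomorphism of $I$ whose inverse has bounded $\beta$-Hölder norm. The distribution $(\Phi_\omega^{-1})_\#\lambda$ has density $1+a\sum_v\omega_v(\partial_1\psi)(Kx-v)$.

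The test function
$$
cK^{-\gamma}\sum_v(\omega_v-\omega_v')(\partial_1\psi)(Kx-v)
$$
has bounded $\gamma$-Hölder norm and gives $\Delta\asymp aK^{-\gamma}$. Neighboring product distributions have Kullback–Leibler divergence $O(na^2K^{-k})$. Take first $K=\lceil1/h\rceil$ and $a=cK^{1-\beta}$, and then $K=1$ and $a=cn^{-1/2}$. Pinsker's inequality and Assouad's lemma give the two terms of (2).

To pass to an arbitrary norm, use Auerbach's lemma and the Hahn–Banach theorem. They provide unit vectors $b_1,\dots,b_k\in\mathbb R^D$ with biorthogonal functionals of norm one. Embed the construction by $x\mapsto c\sum_ix_ib_i$, and extend the test functions through these functionals. Only constants depending on $k$, $\beta$ and $\gamma$ are lost. ∎

*Proof of Theorem 2.3(b).* Take $K=\lceil(2n)^{1/k}\rceil$ and $D\ge2M$. Label $2M$ standard basis vectors as $e_{v,\pm1}$, and put
$$
g_\omega(u)=cK^{-\beta}\sum_v\psi(Ku-v)\,e_{v,\omega_v}.
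$$
The bumps have disjoint supports, so $g_\omega\in\mathcal B_k$ for both norms. Neighboring generators differ on a single cube. Their $n$-fold product distributions therefore have total variation distance at most $n/M\le1/2$.

Write $\theta_v=(\omega_v-\omega_v')/2$. For the $\ell_1$ norm, the linear function $\sum_v\theta_v(x_{v,1}-x_{v,-1})$ belongs to $\mathcal H^\gamma$. It gives $\Delta\asymp K^{-\beta}$.

For the Euclidean norm, use
$$
f(x)=c\,\chi(\|x\|^2)\sum_v\theta_v\big(x_{v,1}^2-x_{v,-1}^2\big),
$$
where $\chi$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$. The quadratic form has operator norm at most one. Each derivative of $f$ is therefore bounded independently of $D$, and $f\in\mathcal H^\gamma$ for small $c$. This function gives $\Delta\asymp K^{-2\beta}$. Assouad's lemma proves both claims. ∎

*Proof of Theorem 2.3(c).* Use the generator from (b) with all $\omega_v=1$ and $K=\lceil(2W+2)^{1/k}\rceil$. The range of a network of width at most $W$ lies in a linear subspace $V$ of dimension at most $W+1$. Hence
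$$
\sum_v\operatorname{dist}(e_{v,1},V)\ge\sum_v\operatorname{dist}(e_{v,1},V)^2\ge M-(W+1)\ge M/2.
$$
The 1-Lipschitz function $\operatorname{dist}(\cdot,V)$ has mean zero under the generated distribution. Its mean under the target is at least $cK^{-\beta}\asymp W^{-\beta/k}$. ∎

*Proof of Corollary 2.1.* Everything except the coordinatewise statement follows directly from Theorems 2.1–2.3. If every coordinate of $g_0$ lies in the scalar unit ball, then $g_0/\sqrt D\in\mathcal B_k$ for the Euclidean norm. Theorem 2.1 then gives the upper bound. For the lower bound, repeat each coordinate of $c\Phi_\omega^{-1}$ exactly $\lfloor D/k\rfloor$ times and pad with zeros. This leaves the statistical experiment unchanged and multiplies Wasserstein distances by $\sqrt{\lfloor D/k\rfloor}\asymp\sqrt D$. ∎

### E Proof of Theorem 3.1

We have $\mu\in\mathcal P_j$ for all $j\ge d_0$. By Theorem 2.1, with probability at least $1-3\bar d/n$,
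$$
W_1(\hat\mu_j,\mu)\le C_*r_n(j)\qquad(d_0\le j\le\bar d).
$$
On this event $\hat d\le d_0$, and the definition of $\hat d$ gives
$$
W_1(\hat\mu_{\hat d},\mu)\le C_*\big(r_n(\hat d)+2r_n(d_0)\big)\le C'r_n(d_0).
$$
The loss is bounded on the complementary event, so the risk bound follows.

If $d_0=1$, this also proves consistency. Otherwise, $\mathcal P_{d_0-1}$ is compact in $W_1$ by the Arzelà–Ascoli theorem, and it does not contain $\mu$. It therefore has positive distance from $\mu$. By Proposition 3.2, each $\hat\mu_j$ is always within $C'r_n(j)$ of $\mathcal P_j$. For large $n$, the last display thus excludes $\hat d<d_0$. ∎

## References

Arjovsky, M., Chintala, S. and Bottou, L. (2017). Wasserstein generative adversarial networks. *ICML*.

Awerbuch, B. and Peleg, D. (1990). Sparse partitions. *FOCS*.

Azangulov, I., Deligiannidis, G. and Rousseau, J. (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.

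Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.

Block, A., Jia, Z., Polyanskiy, Y. and Rakhlin, A. (2022). Intrinsic dimension estimation using Wasserstein distance. *J. Mach. Learn. Res.* 23.

Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890. Later version with J. Lee and H. K. Kwon.

Chakraborty, S. and Bartlett, P. L. (2024). On the statistical properties of generative adversarial models for low intrinsic data dimension. arXiv:2401.15801.

Chan, T.-H. H., Dinitz, M. and Gupta, A. (2006). Spanners with slack. *ESA*.

Dahal, B., Havrilla, A., Chen, M., Zhao, T. and Liao, W. (2022). On deep generative models for approximation and estimation of distributions on manifolds. *NeurIPS*.

Divol, V. (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields* 183.

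Goodfellow, I. et al. (2014). Generative adversarial nets. *NeurIPS*.

Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y. and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. *J. Mach. Learn. Res.* 23.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Linial, N. and Saks, M. (1993). Low diameter graph decompositions. *Combinatorica* 13.

Schreuder, N., Brunel, V.-E. and Dalalyan, A. (2021). Statistical guarantees for generative models without domination. *ALT*.

Stéphanovitch, A., Aamari, E. and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.* 52. Theorem numbering as in arXiv:2311.18613.

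Tan, Z., Zhou, L. and Lin, H. (2024). Generative adversarial learning with optimal input dimension and its adaptive generator architecture. arXiv:2405.03723.

Tang, R. and Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.* 51.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. *Neural Networks* 145.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
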